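# Which ties identify the pilgrim process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempsey and McCullagh showed that, among non-degenerate exchangeable Markov survival processes, only the pilgrim process has predictive distributions that are continuous at tied observations. We determine how far this hypothesis can be weakened by restricting the size of the ties. Continuity at ties of one fixed size $d$, for every number of survivors, forces the pilgrim process if $2\le d\le 13$. For each $d\ge14$ it does not: we construct a four-parameter family of other Markov survival processes that are continuous at ties of size $d$. Continuity at any two different sizes always forces the pilgrim process. The threshold comes from the characteristic equation of $d$-ary search trees.

## 1. Introduction

A recorded tie between failure times is often an accident of rounding. It is then reasonable to ask that predictions should hardly change when the tie is broken by a small amount. Dempsey and McCullagh (2014a,b) found that this request nearly determines the model. Among non-degenerate Markov survival processes, it is met only by the two-parameter family that they call the pilgrim, or harmonic, process.

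Their hypothesis is an infinite list of conditions, one for pairs, one for triples, and so on. The condition for pairs is a first-order recurrence, and it gives the pilgrim process at once. The condition for ties of size $d\ge3$ is a nonlinear recurrence with $d$ free parameters. The surplus solutions can be excluded only because they fail to define a probability model for some sample size. We ask whether they are in fact excluded.

The answer depends on $d$.

> *Let $D$ be a non-empty subset of $\{2,3,\ldots\}$. Continuity at ties whose sizes lie in $D$ characterizes the pilgrim process among non-degenerate Markov survival processes if and only if $D$ is not a single integer $d\ge14$.*

For example, a process in this class whose predictions are continuous at every thirteen-fold tie has predictions that are continuous everywhere. A process can be continuous at every fourteen-fold tie and fail to be continuous at ties of each other size.

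### 1.1 Outline

Section 2 describes the processes and the continuity condition. Section 3 explains the threshold by a formal perturbation. Section 4 states the theorems, and Section 5 relates them to work on survival analysis, search trees and differential equations. The proofs are in the Appendix.

## 2. Tolls, taxes and ties

A *Markov survival process* is an infinitely exchangeable sequence of failure times $T_1,T_2,\ldots$ for which the risk set of each finite sample is a time-homogeneous Markov chain. We use the description in Dempsey and McCullagh (2014b, Section 2). Such processes correspond to finite non-zero measures $m$ on $[0,1]$. When $r+d$ individuals are at risk, a specified set of $d$ of them fails together at rate
$$
\lambda(r,d)=\int x^r(1-x)^{d-1}\,m(dx)=(-\Delta)^{d-1}a_r,
\qquad a_r=\int x^r\,m(dx),
$$
where $\Delta$ is the forward difference in $r$.

We call the process *non-degenerate* if $m((0,1))>0$, so that all these rates are positive. The remaining processes consist of independent exponential lifetimes, a single common shock, or the minimum of the two.

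Suppose that a sample of size $N$ has $d_i$ failures at time $t_i$. Let $R(s)$ be the number surviving beyond $s$, and put $r_i=R(t_i)$. The predictive distribution is
$$
\operatorname{pr}(T_{N+1}>t\mid T_1,\ldots,T_N)
=\exp\Bigl(-\int_0^t a_{R(s)}\,ds\Bigr)\prod_{t_i\le t}\frac{\lambda(r_i+1,d_i)}{\lambda(r_i,d_i)}. \tag{2.1}
$$
In the language of pilgrim's monopoly, $a_r$ is a toll rate, and minus the logarithm of each factor in the product is a hotel tax. The *pilgrim process* with parameters $\nu,\rho>0$ has $m(dx)=\nu x^{\rho-1}dx$ and $a_r=\nu/(r+\rho)$.

Consider a tie of size $d$ with $r$ survivors. If the tied values are replaced by $d$ distinct values close together, their factors in (2.1) telescope to $a_{r+d}/a_r$. The resulting prediction converges weakly to the prediction from the tied data exactly when this ratio equals the original factor.

**Definition 2.1.** A non-degenerate Markov survival process is *continuous at ties of size* $d\ge2$ if
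$$
\frac{\lambda(r+1,d)}{\lambda(r,d)}=\frac{a_{r+d}}{a_r}\qquad\text{for all } r\ge0. \tag{2.2}
$$

Thus every hotel with exactly $d$ residents charges the log ratio of the adjacent toll rates. Dempsey and McCullagh assume (2.2) for all $d$. An equivalent form of (2.2) is that, for some constant $C_d>0$,
$$
(-\Delta)^{d-1}a_r=C_d\,a_ra_{r+1}\cdots a_{r+d-1},\qquad r\ge0. \tag{2.3}
$$
A change of time unit multiplies $m$ by a constant. For any one $d$ we may therefore arrange that $C_d=(d-1)!$, which is the value for the pilgrim process with $\nu=1$.

For $d=2$, equation (2.3) reads $1/a_{r+1}-1/a_r=C_2$, so the process is a pilgrim process.

## 3. Illustration by perturbation

The calculation in this paragraph is only a guide. Take $C_d=(d-1)!$ and try $a_r\approx r^{-1}(1+\epsilon r^{-z})$ in (2.3) for large $r$. The terms of first order in $\epsilon$ balance when
$$
P_{d-1}(z)=d,\qquad\text{where}\quad P_n(z)=\prod_{k=1}^n\Bigl(1+\frac zk\Bigr). \tag{3.1}
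$$
The simple root $z=1$ corresponds to a change in $\rho$. Any other root with positive real part suggests a further perturbation that fades as $r\to\infty$, and so might preserve positivity of the rates. For $d=13$ there is a pair of roots near $-0.045\pm2.78i$. For $d=14$ the corresponding pair is near $0.040\pm2.71i$.

The facts that we need about (3.1) are proved in Appendix A.1.

**Lemma 3.1.**

(a) *For $2\le d\le13$, the only root of (3.1) with $\operatorname{Re}z\ge0$ is $z=1$.*

(b) *For $d\ge14$, there is a non-real root with $0<\operatorname{Re}z<1$.*

(c) *For two different values of $d\ge 2$, the only common root with $\operatorname{Re}z\ge0$ is $z=1$.*

The linear calculation says nothing about solutions far from $1/r$, such as those for which $ra_r$ oscillates indefinitely. Most of the work in the uniqueness proofs goes into excluding them.

## 4. Key behavior

### 4.1 Ties that identify the process

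**Theorem 4.1.** *Let $2\le d\le13$. A non-degenerate Markov survival process is continuous at ties of size $d$ if and only if it is a pilgrim process.*

**Theorem 4.2.** *Let $2\le d<d'$. A non-degenerate Markov survival process is continuous at ties of both sizes $d$ and $d'$ if and only if it is a pilgrim process.*

Neither theorem assumes that $m$ has a density or that the toll rates vary regularly. The proofs are in Appendices A.2–A.5.

### 4.2 Ties that do not

**Theorem 4.3.** *Let $d\ge14$, and let $\gamma$ be a non-real root of (3.1) with $\sigma=\operatorname{Re}\gamma\in(0,1)$. There is $\sigma'>\sigma$ with the following property. For each complex $c\ne0$ there are a measurable function $u_c\ge0$ on $(0,\infty)$ and a number $\rho_c>0$ such that*
$$
u_c(z)=1+\operatorname{Re}(cz^\gamma)+O(z^{\sigma'})\qquad(z\downarrow0), \tag{4.1}
$$
*and such that, for all $\nu>0$ and $\rho\ge\rho_c$, the toll rates*
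$$
a_r=\nu\int_0^\infty e^{-(r+\rho)z}\,u_c(z)\,dz \tag{4.2}
$$
*define a non-degenerate Markov survival process that is continuous at ties of size $d$ and of no other size. Different triples $(\nu,\rho,c)$ give different processes.*

The proof is in Appendix A.6. The three theorems together give the classification stated in the Introduction. They also give a sharp lower bound on the number of conditions that any other process must violate.

**Corollary 4.4.** *A non-degenerate Markov survival process that is not a pilgrim process fails to be continuous at ties of every size $d\ge2$, with at most one exception. The possible exceptional sizes are exactly $14,15,16,\ldots$.*

## 5. Connections with the literature

### 5.1 Bayesian survival analysis

Markov survival processes are samples from homogeneous neutral-to-the-right priors (Doksum, 1974). Their ordered partitions are the regenerative compositions of Gnedin and Pitman (2005), and the pilgrim process is directed by a beta process of Hjort (1990). The process in Theorem 4.3 has Lévy measure
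$$
\nu\,u_c(z)\,\frac{e^{-\rho z}}{1-e^{-z}}\,dz,
$$
which is the pilgrim measure multiplied by $u_c$.

The closest earlier result is the characterization by Dempsey and McCullagh (2014a, Section 4.1; 2014b, Theorem 2.8). Its proof solves the continuity equations recursively from two initial values. That method is not available for a single size $d\ge3$, where positivity of $m$ has to be used.

### 5.2 Search trees

Equation (3.1) is the characteristic equation of the $d$-ary search tree (Mahmoud and Pittel, 1989; Chern and Hwang, 2001). Its roots have been studied closely in that setting, and parts (a) and (b) of Lemma 3.1 are not new. The best-known transition there occurs between 26 and 27, when the real part of the second root passes $1/2$. Ours occurs when it passes zero.

For $d\ge27$, Chauvin, Liu and Pouyanne (2014) relate the limit law of the tree to the equation $y^{(d-1)}=y^d$ and to a convolution equation. Both equations appear below as scaling limits of (2.3). The fixed-point equation in Appendix A.6 is an inhomogeneous version of the smoothing equation for search trees.

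### 5.3 Emden–Fowler equations

Kiguradze asked whether blow-up solutions of $y^{(n)}=y^k$ have power asymptotics (Kiguradze and Chanturia, 1993, Problem 16.4). They do for $n\le4$. For $n\ge12$ there are exponents $k$ that admit log-periodic solutions (Kozlov, 1999; Astashova, 2013; Astashova and Vasilev, 2018). Theorem 4.1 requires that such solutions be absent when $k=n+1$ and $n\le12$. The results just cited do not cover this range, so we give a proof.

That proof uses the Poincaré–Bendixson theorem of Mallet-Paret and Smith (1990). The sign-counting argument and the unimodality of periodic solutions come from their theory; see also Mallet-Paret and Sell (1996). We combine these with a coefficient inequality of Robertson (1936), a multiplier of the kind used in Popov's stability criterion, and the Lebedev–Milin inequality. Mun and Rosenzweig (2026) use the last of these in a related way to locate phase transitions on the circle. The Wronskian step in Appendix A.5 is borrowed from the usual proof of the Mason–Stothers theorem.

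## 6. Summary

Among non-degenerate Markov survival processes, the pilgrim process is identified by continuity at one tie size between 2 and 13, or at any two tie sizes. No single larger size suffices. The counterexamples have Lévy densities that differ from the pilgrim density by a damped log-periodic factor near the origin. We do not claim that Theorem 4.3 lists all the exceptional processes.

## Appendix A. Technical arguments

Whenever $d$ is given, we write $n=d-1$. The letter $C$ denotes a constant that may change from line to line.

### A.1 Proof of Lemma 3.1

The phase and modulus of $P_n(i\xi)$ are the increasing functions
$$
\Theta_n(\xi)=\sum_{k=1}^n\arctan(\xi/k),\qquad M_n(\xi)=\prod_{k=1}^n(1+\xi^2/k^2)^{1/2},\qquad \xi\ge0.
$$
We use the following rounded values, obtained directly from these finite sums and products.

| $\xi$ | 1.13 | 1.28 | 1.47 | 1.88 | 2.30 | 2.81 | 3.00 |
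|---|---|---|---|---|---|---|---|
| $\Theta_{12}(\xi)$ | 3.1387 | 3.4809 | 3.8926 | 4.7085 | 5.4580 | 6.2725 | 6.5529 |

| $\xi$ | 2.81 | 2.94 | 3.39 | 3.76 | 4.41 | 4.60 | 5.64 |
|---|---|---|---|---|---|---|---|
| $M_{12}(\xi)$ | 14.37 | 16.74 | 28.27 | 43.30 | 90.39 | 111.7 | 345.0 |
| $13/M_{12}(\xi)$ is below | 0.905 | 0.780 | 0.461 | 0.301 | 0.144 | 0.117 | 0.038 |

We also use $\Theta_{13}(2.7)\approx6.3095$ and $M_{13}(2.7)\approx12.90$. The next lemma transfers these values to other orders.

**Lemma A.1.** *If $n\le n'$ and $\Theta_n(\omega)=\Theta_{n'}(\eta)$, then $\eta\le\omega$, and $M_n(j\omega)\ge M_{n'}(j\eta)$ for $j=1,2,3$.*

*Proof.* The first claim is clear. The function $h(\theta)=\frac12\log(1+j^2\tan^2\theta)$ is convex on $[0,\pi/2)$. Indeed, with $t=\tan\theta$, its second derivative has the sign of
$$
(1-jt^2)^2+(3-j)(1+j)t^2.
$$
Put $\theta'_k=\arctan(\eta/k)$ for $k\le n'$. Put $\theta_k=\arctan(\omega/k)$ for $k\le n$, and $\theta_k=0$ for $n<k\le n'$. Then $\theta_k\ge\theta_k'\ge\theta_n'$ for $k\le n$, and $\theta_k\le\theta_k'\le\theta_n'$ for $k>n$. In both cases convexity gives
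$$
h(\theta_k)-h(\theta'_k)\ge h'(\theta'_n)(\theta_k-\theta'_k).
$$
The right sides sum to zero. The left sides sum to $\log M_n(j\omega)-\log M_{n'}(j\eta)$. ∎

**Lemma A.2.** *For $n\le12$ and $\xi\ge0$,*
$$
13/M_n(\xi)\le0.905\,\exp\{(2\pi-\Theta_n(\xi))_+\}.
$$

*Proof.* By Lemma A.1 it suffices to take $n=12$. The phase equals $2\pi$ at a point of $(2.81,3)$, and from that point onward the table gives the bound. It remains to show that $\Theta_{12}-\log M_{12}$ is increasing on $[0,3]$. Its derivative is $\sum_{k=1}^{12}(k-\xi)/(k^2+\xi^2)$. On this interval the first three terms are at least $-0.21$, $-0.08$ and $0$. Each of the other nine is at least $(k-3)/(k^2+9)\ge0.04$. ∎

*Proof of Lemma 3.1.* (a) The only non-negative real root is $1$, since $P_n$ increases on $[0,\infty)$. Suppose that $z=\sigma+i\xi$ is a root with $\sigma\ge0$ and $\xi>0$. Then $\sum_k\arctan(\xi/(k+\sigma))$ is a positive multiple of $2\pi$, so $\Theta_n(\xi)\ge2\pi$. Lemma A.2 gives $|P_n(z)|\ge M_n(\xi)>14$, a contradiction.

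(b) For $0\le\sigma\le1$ define $\xi(\sigma)>0$ by $\sum_k\arctan(\xi/(k+\sigma))=2\pi$. Then $P_n(\sigma+i\xi(\sigma))$ is real, positive and continuous in $\sigma$. At $\sigma=1$ it exceeds $P_n(1)=d$. At $\sigma=0$ it is at most $M_{13}(2.7)<d$, by Lemma A.1. It therefore equals $d$ at some $\sigma\in(0,1)$.

(c) Let $z$ be a common root for orders $n<n'$, and put $q_k=|z+k|/(k+1)$. Then $q_1\cdots q_n=q_{n+1}\cdots q_{n'}=1$. If $\operatorname{Re}z\ge1$ and $z\ne1$, every $q_k$ exceeds one, which is impossible. If $\operatorname{Re}z<1$, then
$$
|z+k|^2-(k+1)^2=|z|^2-1-2k(1-\operatorname{Re}z)
$$
is strictly decreasing in $k$. Since $q_k\le1$ for some $k\le n$, we have $q_k<1$ for every $k>n$. This is also impossible. ∎

### A.2 Large risk sets

Suppose that a non-degenerate process satisfies (2.3) with $d\ge3$ and $C_d=n!$. Put
$$
a(s)=\int x^s\,m(dx),\qquad b(s)=s\,a(s),\qquad A_L(s)=L\,a(Ls).
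$$
A *scaling limit* is a locally uniform limit on $(0,\infty)$ of $A_L$ along a sequence $L\to\infty$.

The probability density $K(y)=ne^{-y}(1-e^{-y})^{n-1}$ on $y>0$ has Laplace transform $1/P_n$. Write $\partial=d/dt$. For bounded continuous $f$ on $\mathbb R$, the convolution $K*f$ is the unique bounded solution of $P_n(\partial)v=f$.

**Lemma A.3.** *Every sequence $L\to\infty$ has a subsequence along which $A_L$ converges locally uniformly with all its derivatives. Each scaling limit satisfies $(-1)^nA^{(n)}=n!A^d$. The function $v(t)=e^{-t}A(e^{-t})$ lies between two positive constants and satisfies*
$$
P_n(\partial)v=v^d\quad\text{on }\mathbb R. \tag{A.1}
$$

*Proof.* Since $x^r(1-x)^n\le n!\,r^{-n}$ on $[0,1]$, for integers $r\ge n$ we have
$$
n!\,a_{3r}^d\le\lambda(2r,d)\le n!\,r^{-n}a_r.
$$
Hence $b(3r)\le3b(r)^{1/d}\le\max(9,b(r))$. Since $a$ is decreasing, $b$ is bounded on $(0,\infty)$. In particular $m(\{1\})=0$.

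The functions $A_L$ are analytic on $\operatorname{Re}s>0$ and bounded there by $C/\operatorname{Re}s$. Montel's theorem gives the subsequences. For some $\theta\in[0,n]$ we have $\Delta^na_r=a^{(n)}(r+\theta)$. Taking $r=\lfloor Ls\rfloor$ in (2.3) and multiplying by $L^d$ therefore gives the equation for $A$. The change of variable gives (A.1), and boundedness gives $v=K*v^d$. By analyticity it follows that $v$ is either strictly positive or identically zero.

It remains to show that $\liminf_{s\to\infty}b(s)>0$. Expanding $(1-x)^{-n}$ and $(1-x)^{1-n}$ in powers of $x$ yields
$$
a_r=n!\sum_{k\ge0}\binom{k+n-1}{k}a_{r+k}\cdots a_{r+k+n}, \tag{A.2}
$$
$$
a_r-a_{r+1}=n!\sum_{k\ge0}\binom{k+n-2}{k}a_{r+k}\cdots a_{r+k+n}. \tag{A.3}
$$
For any real $\rho$, the sequence $1/(r+\rho)$ satisfies the same identities when $r+\rho>0$. Comparison with $1/r$ in (A.2) shows that $b(r)$ is a weighted average of the products $b(r+k)\cdots b(r+k+n)$. Thus $\sup_{k\ge r}b(k)$ is at most its own $d$th power, and $\limsup b\ge1$.

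Suppose that $b(r_k)\to0$ with $r_k\to\infty$. Let $L_k$ be the largest $s<r_k$ with $b(s)=1/2$, so that $L_k\to\infty$. Pass to a scaling limit along $L_k$. It has $v(0)=1/2$. If $r_k/L_k$ has a finite limit point, then $v$ has a zero, which is impossible. Otherwise $v\le1/2$ on $(-\infty,0]$, and $v=K*v^d$ gives $1/2\le2^{-d}$, which is false. ∎

### A.3 From the scaling limit to the process

**Lemma A.4.** *Let $D$ be a non-empty finite set of integers $d\ge3$ such that $z=1$ is the only common root of the equations (3.1), $d\in D$, in $\operatorname{Re}z\ge0$. Suppose that a non-degenerate process satisfies (2.3) with $C_d=(d-1)!$ for each $d\in D$, and that its only scaling limit is $1/s$. Then it is a pilgrim process.*

*Proof.* By Lemma A.3, $b(s)\to1$ and $(1/a)'(s)\to1$. Hence
$$
\delta_r=1/a_{r+1}-1/a_r-1\to0.
$$
Suppose that $\delta_r$ is not eventually zero. Then there are infinitely many integers $L$ for which $\epsilon:=|\delta_L|=\sup_{r\ge L}|\delta_r|>0$. For such $L$ and for $r\ge L$, define
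$$
\tilde a_r=\frac1{r-L+1/a_L},\qquad a_r=\tilde a_r(1+\epsilon\eta_r).
$$
As $L\to\infty$, we have $r\tilde a_r\to1$ uniformly in $r\ge L$. Also $\epsilon\eta_r=-a_r\sum_{L\le k<r}\delta_k$. Since $a_r\le C/r$ and $a_r-a_{r+1}\le C/r^2$, it follows that
$$
\eta_L=0,\qquad|\eta_r|\le C,\qquad|\eta_{r+1}-\eta_r|\le C/r,
$$
with $C$ independent of $L$. Along a subsequence, $\eta_{\lfloor Ls\rfloor}$ converges locally uniformly on $[1,\infty)$ to a bounded continuous function $\eta$ with $\eta(1)=0$.

Fix $d\in D$. Subtract (A.2) for $\tilde a$ from (A.2) for $a$, and multiply by $r/\epsilon$:
$$
r\tilde a_r\eta_r=r\,n!\sum_{k\ge0}\binom{k+n-1}{k}\tilde a_{r+k}\cdots\tilde a_{r+k+n}\bigl(\eta_{r+k}+\cdots+\eta_{r+k+n}+O(\epsilon)\bigr).
$$
The weights are at most $Cr/(r+k)^2$. Dominated convergence of the Riemann sums gives
$$
\eta(s)=d\int_s^\infty ns(x-s)^{n-1}x^{-d}\,\eta(x)\,dx.
$$
Thus $w(t)=\eta(e^{-t})$ satisfies $w=d\,K*w$ for $t\le0$, and so $P_n(\partial)w=d\,w$. This holds for each $d\in D$, and $w$ is bounded as $t\to-\infty$. By the assumption on the roots, $w$ is a multiple of $e^t$. Since $w(0)=0$, we obtain $\eta\equiv0$.

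Now make the same subtraction in (A.3) at $r=L$, and multiply by $L^2/\epsilon$. The weights on the right are at most $CL^2/(L+k)^3$, so the right side tends to zero. The left side is $L^2a_{L+1}\tilde a_{L+1}\delta_L/\epsilon$, whose absolute value tends to one. This is a contradiction.

Therefore $a_r=1/(r+\rho)$ for some real $\rho$ and all large $r$. Uniqueness in the Hausdorff moment problem shows that $m(dx)=x^{\rho-1}dx$ on $(0,1]$, and finiteness of $m$ gives $\rho>0$. If $\kappa=m(\{0\})$, equation (2.3) at $r=0$ reduces to $\kappa=\kappa/P_n(\rho)$. Hence $\kappa=0$. ∎

### A.4 Proof of Theorem 4.1

The pilgrim process satisfies (2.2), and the case $d=2$ was settled in Section 2. By Lemmas 3.1(a), A.3 and A.4, the theorem follows from the next proposition.

**Proposition A.5.** *For $3\le d\le13$, the only solution of (A.1) lying between two positive constants is $v\equiv1$.*

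**Step 1: reduction to periodic solutions.** Put $X_0=v$ and $X_k=(1+\partial/k)X_{k-1}$. Then
$$
X_{k-1}'=k(X_k-X_{k-1})\quad(1\le k\le n),\qquad X_n=X_0^d. \tag{A.4}
$$
Each $X_k$ with $k<n$ is an average of past values of $v^d$. So $X=(X_0,\ldots,X_{n-1})$ is a complete orbit with compact closure in the open positive orthant. Call such an orbit *admissible*.

We use the following consequence of the main theorem of Mallet-Paret and Smith (1990).

> Consider a $C^1$ system $X_k'=f_k(X_k,X_{k+1})$, with indices modulo $n$, on the open positive orthant. Suppose that $\partial f_k/\partial X_{k+1}>0$ for every $k$. If a forward orbit has compact closure in the orthant and its $\omega$-limit set contains no equilibrium, then that set is a periodic orbit.

The only equilibrium of (A.4) in the orthant is $\mathbf 1=(1,\ldots,1)$. Its eigenvalues are the roots of (3.1). By Lemma 3.1(a), it is hyperbolic with a one-dimensional unstable manifold. The two branches of that manifold are given by $v=1/(1\pm e^t)$, and neither is admissible. By the unstable manifold theorem, there is a small closed ball $U$ about $\mathbf 1$ that contains no backward half of an admissible orbit other than $\mathbf 1$.

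Let $X\not\equiv\mathbf 1$ be admissible, and suppose that $X(t_k)\to\mathbf 1$ with $t_k\to-\infty$. The orbit is not contained in $U$, so for large $k$ there is a first time $s_k>t_k$ at which it meets the boundary of $U$. Moreover $s_k-t_k\to\infty$. A subsequential limit of $X(s_k+\cdot)$ is then an admissible orbit through a boundary point of $U$ whose backward half lies in $U$. This is impossible.

The $\alpha$-limit set of $X$ is therefore a non-empty compact invariant set without equilibria. By the quoted theorem it contains a periodic orbit.

It remains to derive a contradiction from a positive non-constant periodic solution $v$. Such a solution is analytic. Let $T=2\pi/\omega$ be its least period, and let $\langle\cdot\rangle$ denote the mean over a period. Put
$$
F=v^d/\langle v^d\rangle,\qquad F_j=\langle Fe^{-ij\omega t}\rangle,\qquad x_j=|F_j|^2,\qquad x^*=\max_{j\ge1}x_j\in(0,1),
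$$
$$
\phi_j=\Theta_n(j\omega),\qquad g_j=13/M_n(j\omega).
$$

**Step 2: the shape of a periodic solution.** We prove that
$$
\phi_1>\pi,\qquad x_2\le4x_1. \tag{A.5}
$$

Let $w\not\equiv0$ be a $T$-periodic analytic solution of $P_n(\partial)w=h(t)w$, where $h>0$. Put $w_0=w$ and $w_k=(1+\partial/k)w_{k-1}$, so that $w_n=hw_0$. Away from the zeros of these functions, let $S(t)$ count the indices $k\in\{1,\ldots,n\}$ for which $w_{k-1}w_k<0$.

The product $w_{k-1}w_k$ has the sign of the derivative of $(e^{kt}w_{k-1})^2$. It therefore changes from negative to positive at every zero of $w_{k-1}$. At other times it can change sign only if $w_k=0$. At a given time, let $Z$ be the set of indices $k$, modulo $n$, with $w_k=0$. In crossing this time, $S$ loses $|Z|$ and gains at most the number of $k\in Z$ with $k-1\notin Z$. So $S$ never increases, and it decreases if $Z$ contains two adjacent indices. Since $S$ is periodic, this never happens. Hence all zeros of all the $w_k$ are simple.

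Apply this to $w=v'$ and to $w=v-v(\cdot+s)$ for $0<s<T$. It shows that $t\mapsto(v,v')$ is a regular simple closed curve. By the theorem of turning tangents, the vector $(v',v'')$ makes exactly one revolution per period. At each zero of $v'$ this vector crosses the vertical axis with angular velocity $-1$. Thus $v'$ has exactly two zeros per period.

Now fix $w=v'$. By Rolle's theorem, $w_k$ has at least as many zeros per period as $w_{k-1}$. Since $w_n=hw_0$, each $w_k$ has exactly two. Each also has mean zero. At a zero of $w_{k-1}$, the sign of $w_k$ is that of $w_{k-1}'$. We may therefore choose maximal intervals $(\alpha_k,\beta_k)$ on which $w_k>0$, in such a way that
$$
\beta_{k-1}-T<\alpha_k<\alpha_{k-1}<\beta_k<\beta_{k-1}.
$$
Their midpoints $c_k$ satisfy $0<\omega(c_{k-1}-c_k)<\pi$, and $c_0-c_n$ is a positive multiple of $T$.

The function $q_k(t)=\cos\omega(t-c_k)-\cos\omega(\beta_k-c_k)$ has the same sign as $w_k$. So $\langle w_ke^{-i\omega(t-c_k)}\rangle$ has real part $\langle w_kq_k\rangle>0$, and it has an argument $\psi_k\in(-\pi/2,\pi/2)$. The definition of $w_k$ gives
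$$
\psi_k-\psi_{k-1}=\arctan(\omega/k)-\omega(c_{k-1}-c_k)
$$
modulo $2\pi$. Both sides lie in $(-\pi,\pi)$, so the equality is exact. Summation gives $\phi_1\ge2\pi+\psi_n-\psi_0>\pi$.

For the second claim, shift time so that $c_n=0$. Since $F'$ is a positive multiple of $w_n$, the function $F'q_n$ is non-negative. Put $y_j=ij\omega F_j$. The mean of $F'q_n$ is $\operatorname{Re}y_1$, and its first Fourier coefficient is $y_2/2-y_1\cos\omega\beta_n$. The modulus of this coefficient is at most the mean. Hence $|y_2|\le4|y_1|$, which is $x_2\le4x_1$.

**Step 3: an inequality for the harmonics.** We prove that, for every real $\tau$,
$$
\sum_{j\ge1}e_jx_j\ge\frac{11}{24}\,x^*,\qquad\text{where}\quad e_j=g_j(\cos\phi_j+\tau j\sin\phi_j)-\frac1{2j}. \tag{A.6}
$$

Put $V=v/\langle v\rangle=F^{1/d}/\langle F^{1/d}\rangle$. Equation (A.1) gives $\langle v\rangle=\langle v^d\rangle$, so the Fourier coefficients of $V$ are $F_j/P_n(ij\omega)$. Also $\langle FV'\rangle=0$, because $F$ is a function of $V$. Parseval's identity gives
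$$
\sum_{j\ge1}g_j\cos\phi_j\,x_j=\tfrac{13}2(\langle FV\rangle-1),\qquad\sum_{j\ge1}jg_j\sin\phi_j\,x_j=0. \tag{A.7}
$$
We bound the numerator and denominator of $\langle FV\rangle=\langle F^{1+1/d}\rangle/\langle F^{1/d}\rangle$ separately.

The Lebedev–Milin inequality states that
$$
\log\langle e^f\rangle\le\sum_{j\ge1}j|f_j|^2
$$
for a smooth real periodic function $f$ with mean zero and Fourier coefficients $f_j$ (Duren, 1983, Chapter 5). Take $f_j=F_j/|j|$ for $j\ne0$. Two applications of Jensen's inequality give
$$
d\log\langle F^{1+1/d}\rangle\ge\langle F\log F\rangle\ge\langle Ff\rangle-\log\langle e^f\rangle\ge\sum_{j\ge1}x_j/j.
$$

Next choose $k$ with $x_k=x^*$, and put $Q=|1-F_ke^{ik\omega t}|^2$. Then $\langle FQ\rangle=1-x^*$. Put $p=1/n$, and let $(p)_\ell$ denote the ascending factorial. The binomial series gives
$$
\langle Q^{-p}\rangle=\sum_{\ell\ge0}\Bigl(\frac{(p)_\ell}{\ell!}\Bigr)^2(x^*)^\ell\le\sum_{\ell\ge0}\frac{(p^2)_\ell}{\ell!}(x^*)^\ell=(1-x^*)^{-p^2},
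$$
because $(p+\ell)^2\le(1+\ell)(p^2+\ell)$. By Hölder's inequality,
$$
\langle F^{1/d}\rangle^d\le\langle FQ\rangle\langle Q^{-p}\rangle^n\le(1-x^*)^{1-1/n}.
$$
Together these bounds give
$$
\langle FV\rangle-1\ge\log\langle FV\rangle\ge\frac1d\Bigl(\sum_{j\ge1}\frac{x_j}j+\Bigl(1-\frac1n\Bigr)x^*\Bigr).
$$
For $2\le n\le12$ we have $13/d\ge1$ and $13(1-1/n)/(2d)\ge11/24$. With (A.7), this proves (A.6).

**Step 4: the contradiction.** If $n\le4$, then (A.5) puts every $\phi_j$ in $(\pi,2\pi)$. This contradicts the second identity in (A.7). Assume from now on that $5\le n\le12$.

Define $\eta$ by $\Theta_{12}(\eta)=\phi_1$. Lemma A.1 and (A.5) give
$$
\omega\ge\eta>1.13,\qquad g_j\le13/M_{12}(j\eta)\quad(j=1,2,3).
$$
Using only the first five factors of $M_n$, we also have
$$
g_1\ge2.98\,g_2,\qquad g_j\le g_3(3/j)^{2.9}\quad(j\ge3). \tag{A.8}
$$
For the first bound, $\prod_{k\le5}(k^2+4\omega^2)/(k^2+\omega^2)$ is increasing and exceeds $8.89$ at $\omega=1.13$. For the second, the derivative of $\log M_n(\xi)$ with respect to $\log\xi$ is at least $\sum_{k\le5}\xi^2/(k^2+\xi^2)$, which exceeds $2.95$ for $\xi\ge3.39$.

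We now choose $\tau$ according to the value of $\phi_1$. The last two columns of the following table are upper bounds, verified below.

| range of $\phi_1$ | $\eta$ exceeds | $\tau$ | $(e_1x_1+e_2x_2)/x^*$ | $\sum_{j\ge3}(e_j)_+$ |
|---|---|---|---|---|
| $(\pi,\,3.5]$ | 1.13 | 0 | 0.052 | 0.375 |
| $(3.5,\,3.9]$ | 1.28 | 0 | 0.274 | 0.141 |
| $(3.9,\,3\pi/2]$ | 1.47 | 0 | 0.405 | 0 |
| $(3\pi/2,\,7\pi/4]$ | 1.88 | 1 | 0.424 | 0 |
| $(7\pi/4,\,2\pi]$ | 2.30 | 1 | 0.417 | 0 |
| $(2\pi,\,\infty)$ | 2.30 | 0 | 0.405 | 0 |

*Rows 1–3.* Put $\chi=-\cos\phi_1\ge0$. By (A.5) and (A.8),
$$
e_1x_1+e_2x_2\le\bigl(g_2\cos\phi_2-0.745\,\chi g_2-\tfrac38\bigr)x_2.
$$
Since $\phi_2>\pi$, Lemma A.2 gives $g_2\cos\phi_2\le0.905\,e^{\pi/4}/\sqrt2<1.41$. Since $g_2\ge g_2\cos\phi_2$, the bracket is at most $1.41(1-0.745\chi)-3/8$. We use this with $\chi\ge0.936$ in row 1 and $\chi\ge0.725$ in row 2. In row 3 the bracket is at most $g_2-3/8\le0.405$.

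In these three rows $g_3$ is at most $0.461$, $0.301$ and $0.144$, respectively. The last column follows from $e_j\le g_3(3/j)^{2.9}-1/(2j)$. This bound is positive only for $j=3,4,5$ in row 1 and for $j=3,4$ in row 2. It is never positive in row 3.

*Rows 4–6.* Here $g_3\le0.038$. For $j\ge3$,
$$
2jg_j\sqrt{1+j^2}\le18(0.038)\sqrt{1+j^2}/j<1,
$$
so $e_j<0$.

In row 4, $e_1<0$ and $e_2\le0.301\sqrt5-1/4<0.424$.

In row 5, put $\delta=2\pi-\phi_1\in[0,\pi/4)$. Lemma A.2 gives
$$
e_1\le0.905\,e^\delta(\cos\delta-\sin\delta)-\tfrac12\le0.405,
$$
while $e_2\le0.117\sqrt5-1/4<0.012$.

In row 6, $e_1\le0.405$ by Lemma A.2, and $e_2<0$.

In every row, $\sum_je_jx_j\le0.427\,x^*$. Since $11/24>0.458$, this contradicts (A.6). Proposition A.5 and Theorem 4.1 follow. ∎

### A.5 Proof of Theorem 4.2

**Lemma A.6.** *Let $2\le n<n'$, and let $\alpha,\alpha'$ be non-zero constants. If a positive function on an interval satisfies both*
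$$
y^{(n)}=\alpha y^{n+1}\quad\text{and}\quad y^{(n')}=\alpha'y^{n'+1},
$$
*then $1/y$ is affine.*

*Proof.* For $p=(p_0,\ldots,p_{n-1})\in\mathbb C^n$, the first equation has a unique formal power series solution with $y^{(k)}(0)=p_k$. Its coefficients are polynomials in $p$. The set $\mathcal V$ of those $p$ for which this series also solves the second equation is therefore algebraic. Both equations are invariant under $y(x)\mapsto\kappa y(\kappa x)$, so $\mathcal V$ is invariant under $p_k\mapsto\kappa^{k+1}p_k$.

We claim that no non-zero point of $\mathcal V$ has $p_0=0$. Otherwise some common solution has a zero of finite order $k\ge1$. The second equation gives
$$
y=Q+O(x^G),\qquad G=n'+k(n'+1),
$$
where $Q$ is a non-zero polynomial of degree $\ell<n'$.

If $\ell<n$, the first equation gives $y^{n+1}=O(x^{G-n})$. This is false, because $k(n+1)<G-n$.

If $\ell\ge n$, put $W(y)=(n+1)y'y^{(n)}-yy^{(n+1)}$. The first equation gives $W(y)=0$, so $W(Q)=O(x^{G-n-1})$. But $W(Q)$ is a polynomial of degree exactly $2\ell-n-1$, since its leading coefficient is a non-zero multiple of $(n+1)\ell-(\ell-n)$. As $2\ell<G$, this is impossible. The claim follows.

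The algebraic set $\mathcal V_1=\{p\in\mathcal V:p_0=1\}$ is bounded. If it were not, we could rescale an unbounded sequence in it to have $\max_k|p_k|^{1/(k+1)}=1$, and a limit point would contradict the claim. A bounded algebraic subset of $\mathbb C^n$ is finite, so $\mathcal V_1$ is finite.

At any point $x$, rescaling the derivatives of the given solution by $\kappa=1/y(x)$ produces a point of $\mathcal V_1$ with $p_1=y'(x)/y(x)^2$. This continuous function takes finitely many values, so it is constant. ∎

To prove Theorem 4.2 we may assume $d\ge3$ and $C_d=(d-1)!$. Let $A$ be a scaling limit. The passage to the limit in Lemma A.3 applies to (2.3) for both sizes, so $y(x)=A(-x)$ satisfies the hypotheses of Lemma A.6. Thus $1/A$ is affine.

Since $sA(s)$ lies between positive constants on $(0,\infty)$, the function $A$ is a multiple of $1/s$. The equation for $d$ gives $A(s)=1/s$, and the equation for $d'$ then gives $C_{d'}=(d'-1)!$. Lemmas 3.1(c) and A.4 complete the proof. ∎

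### A.6 Proof of Theorem 4.3

For a function $u$ on $(0,\infty)$, write $u_{[k]}(z)=e^{-kz}u(z)$, and define
$$
\mathcal Tu(z)=\frac{n!}{(1-e^{-z})^n}\,\bigl(u_{[0]}*u_{[1]}*\cdots*u_{[n]}\bigr)(z).
$$
Suppose that $u\ge0$ satisfies $u=\mathcal Tu$ almost everywhere and has a finite Laplace transform at $\rho$. Multiplying by $(1-e^{-z})^n$ and taking transforms at $r+\rho$ shows that the rates (4.2) satisfy (2.3), with $C_d=n!\,\nu^{-n}$. We construct such a fixed point near the origin and then extend it.

**Near the origin.** Let $(B_0,\ldots,B_n)$ be uniform on the unit simplex. Then
$$
\mathcal Tu(z)=E\Bigl[W_z\prod_{k=0}^nu(zB_k)\Bigr],\qquad W_z=\Bigl(\frac z{1-e^{-z}}\Bigr)^n\exp\Bigl(-z\sum_kkB_k\Bigr).
$$
The identity $\int_0^\infty e^{-rz}(1-e^{-z})^n\,dz=n!/\{r(r+1)\cdots(r+n)\}$ shows that $\mathcal T1=1$. Also $W_z=1+O(z)$ uniformly for $z\le1$. Hence
$$
\mathcal T(1+h)=1+\mathcal Lh+\mathcal N(h),\qquad\mathcal Lh(z)=d\,E\,h(zB_0),
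$$
where $\mathcal N(0)=0$ and
$$
|\mathcal N(h)(z)-\mathcal N(\tilde h)(z)|\le C\bigl(z+|h|_z+|\tilde h|_z\bigr)\,|h-\tilde h|_z. \tag{A.9}
$$
Here $|h|_z=\sup_{(0,z]}|h|$, and the bound holds when $z$, $|h|_z$ and $|\tilde h|_z$ are at most one.

For $\operatorname{Re}w>-1$ we have $EB_0^w=1/P_n(w)$. The function $h_0(z)=\operatorname{Re}(cz^\gamma)$ therefore satisfies $\mathcal Lh_0=h_0$.

Choose $\sigma'\in(\sigma,\min(2\sigma,1))$ different from the real part of every root of (3.1). Let $\mathcal B$ be the Banach space of real Borel functions on $(0,\infty)$ with norm $\sup z^{-\sigma'}|h(z)|$. Under the isometry $h\mapsto e^{-\sigma't}h(e^t)$, the operator $\mathcal L$ becomes convolution with the integrable function $d\,K(y)e^{-\sigma'y}$. Its Fourier transform, $d/P_n(\sigma'+i\xi)$, never equals one. By Wiener's lemma, $I-\mathcal L$ has a bounded inverse on $\mathcal B$.

Let $J$ be the indicator of $(0,z_0]$. On the closed unit ball of $\mathcal B$, consider the map
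$$
f\longmapsto(I-\mathcal L)^{-1}\bigl(J\,\mathcal N(h_0+f)\bigr).
$$
For $z\le1$ we have $|h_0+f|_z\le(|c|+1)z^\sigma$. By (A.9), for small $z_0$ the values of the map have norm at most $Cz_0^{2\sigma-\sigma'}$, and its Lipschitz constant is at most $Cz_0^\sigma$. For sufficiently small $z_0$ it is a contraction of the ball, and it has a fixed point $f$.

The function $u^0=J(1+h_0+f)$ then satisfies $u^0=\mathcal Tu^0$ on $(0,z_0]$, and it has the expansion (4.1). By taking $z_0$ small enough, we also have $0\le u^0\le2$.

**Extension.** Define
$$
u^{\ell+1}=u^0+(1-J)\,\mathcal Tu^\ell.
$$
The operator $\mathcal T$ preserves order on non-negative functions, so $u^\ell$ increases to a limit $u_c$. Since $\mathcal Tu(z)$ depends only on the restriction of $u$ to $(0,z)$, monotone convergence gives $u_c=\mathcal Tu_c$ on the whole half-line.

Put $\|u\|=\int_0^\infty e^{-\rho_cz}u(z)\,dz$ and $C_0=n!\,(1-e^{-z_0})^{-n}$. Then
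$$
\|u^0\|\le2/\rho_c,\qquad\|u^{\ell+1}\|\le2/\rho_c+C_0\|u^\ell\|^d.
$$
Choose $\rho_c$ so large that $C_0(4/\rho_c)^d\le2/\rho_c$. Induction gives $\|u_c\|\le4/\rho_c$. In particular $u_c$ is finite almost everywhere.

For $\rho\ge\rho_c$, let $m$ be the image of $\nu e^{-\rho z}u_c(z)\,dz$ under $x=e^{-z}$. This is a finite non-zero measure on $(0,1)$. It defines a non-degenerate Markov survival process that is continuous at ties of size $d$.

If this were a pilgrim process, $u_c$ would agree almost everywhere with a multiple of an exponential function. That contradicts (4.1), because $c\ne0$ and $0<\sigma<1$. By Theorem 4.2, the process is not continuous at ties of any other size.

Finally, the process determines $\nu e^{-\rho z}u_c(z)$ almost everywhere. The first two terms of its expansion at zero determine $\nu$ and $c$, and then $\rho$ is determined. ∎
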